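# Order-Optimal Delivery Policies to Minimize User Traffic Consumption in High-Volume Guaranteed Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In guaranteed delivery, a publisher owes $M$ targeted ad exposures and wants to deliver them with as few user visits as possible. User types are drawn independently from a known distribution on $n$ types, whose smallest probability is $p_{\min}$. Zhang et al. (2017) stated a competitive ratio of $1+O(n^{-\varepsilon/2})$ when $Mp_{\min}=\Omega(n^\varepsilon)$.

We prove that for $n\ge3$ and $k\ge(\ln n)^{100}$, the best competitive ratio on instances with $Mp_{\min}\ge k$ is
$$1+\Theta\big(\min\{k^{-1/2},\,n/k\}\big).$$
For $k=n^\varepsilon$ with $\varepsilon>2$, this improves the earlier exponent from $\varepsilon/2$ to $\varepsilon-1$. For $0<\varepsilon\le2$, it gives a matching lower bound and removes a factor $\sqrt{\ln n}$ that the earlier argument in fact needs. One of our policies also uses only $O(n/p_{\min})$ more users in expectation than the offline optimum, whatever the number and sizes of the contracts.

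## 1 Introduction

Much display advertising is sold through guaranteed delivery (GD) contracts. A contract names the user types that an ad may be shown to and the number of exposures owed. Traffic left over after all contracts are met can be sold elsewhere, so the publisher wants to finish early.

Zhang et al. (2017) formalized this goal as the *consumption minimization problem for user traffic* (CMPUT). Their policy follows one maximum flow, computed from expected traffic. They compare it with $Z_{flow}$, the traffic that would suffice if every type arrived exactly as expected. Their main theorem (Theorem 2) bounds the consumption by $(1+O(n^{-\varepsilon/2}))Z_{flow}$ when $Mp_{\min}=\Omega(n^\varepsilon)$, and deduces the same competitive ratio.

This comparison charges the policy for fluctuations that the offline optimum also pays for. In fact, the bound relative to $Z_{flow}$ needs an extra factor $\sqrt{\ln n}$ in its error term, even for the offline optimum (Proposition 2). We therefore compare policies with the offline optimum directly.

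### Contributions

Throughout, $n\ge3$ and all implied constants are absolute. Our results have two parts.

*A limit for all online policies.* For every $k\ge1$, some instance with $n$ types and $Mp_{\min}\ge k$ forces the ratio $1+\Omega(\min\{k^{-1/2},n/k\})$ (Theorem 1).

*Policies that reach the limit.* We give two randomized policies.

**(i)** The phase based policy consumes at most $E(OPT)+O(n/p_{\min})$ users in expectation on every instance (Theorem 2).

**(ii)** The score based policy consumes at most $E(OPT)+O(\sqrt{Z_{flow}/p_{\min}})$ users in expectation, provided that $Z_{flow}\,p_{\min}\ge(\ln n)^{100}$ (Theorem 3).

Together they match the lower bound for all $k\ge(\ln n)^{100}$ (Theorem 4). For $Mp_{\min}\ge n^\varepsilon$, with $\varepsilon$ fixed and $n$ large, the ratio exceeds 1 by the following amounts.

| | $0<\varepsilon\le2$ | $\varepsilon>2$ |
|---|---|---|
| Zhang et al., as stated | $O(n^{-\varepsilon/2})$ | $O(n^{-\varepsilon/2})$ |
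| Their argument, corrected | $O(n^{-\varepsilon/2}\sqrt{\ln n})$ | $O(n^{-\varepsilon/2}\sqrt{\ln n})$ |
| This work | $\Theta(n^{-\varepsilon/2})$ | $\Theta(n^{1-\varepsilon})$ |

### Related Works

We know of no later improvement for CMPUT itself. Two neighboring lines of work are closest.

The first assumes large budgets. With $m$ constraints of size $B$, relative errors of roughly $\sqrt{(\log m)/B}$ are achievable (Devanur et al. 2019); see Hajiaghayi et al. (2022) for max-min allocation. Faw, Singla and Wang (2026) obtain such bounds from few samples, and their lower bounds show that the logarithm is needed in their setting. Our assumption concerns the frequency of types, and a contract may be as small as one exposure. For matching size under arbitrary Poisson rates, Dütting, Feldman and Molina (2026) determine the optimal constant ratio.

The second line compares a policy with the hindsight optimum over a fixed horizon. It obtains regret independent of the horizon for packing and matching (Bumpensanti and Wang 2020; Vera and Banerjee 2021; Li and Zhang 2026) and for max-min welfare (Balseiro and Xia 2022). The constants depend on the instance. So a bounded gap is a known phenomenon. Theorems 1 and 2 find its exact worst-case order for a stopping time objective, with no dependence on the number of campaigns.

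We borrow several ideas. Keeping each decision consistent with hindsight is the compensated coupling of Vera and Banerjee (2021). The score based policy is a smoothed relative of their Bayes selector and of the simulation policy of Besbes, Kanoria and Kumar (2025). Proposition 3 is a Poisson version of the bicriterion inequality of Alon et al. (2024). Proposition 4 was suggested by the flame theorem of Lovász (1973). Treating almost always scarce types separately resembles the chain decomposition of Feldman, Svensson and Zenklusen (2016).

## 2 Consumption Minimization Model

There are $m$ campaigns and a set $U$ of $n\ge3$ user types. Campaign $i$ targets a nonempty set $\Gamma(i)\subseteq U$ and reserves $W_i$ exposures, and $M=\sum_iW_i$. Each user independently has type $w$ with known probability $p_w>0$. She receives at most one ad, chosen irrevocably on arrival.

Let $E(\pi)$ be the expected number of users until policy $\pi$ meets all contracts. Let $OPT$ be the length of the shortest prefix of users that could meet them. The competitive ratio is the supremum of $E(\pi)/E(OPT)$ over the instances considered.

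We write $q=p_{\min}$, $Z=Z_{flow}$ and $x(S)=\sum_{w\in S}x_w$. Rounding, inequalities and the maximum $\vee$ of vectors are coordinatewise.

**Continuous time.** A policy can attach independent exponential gaps to the users. The counts $N_w(t)$ of users of type $w$ by time $t$ then become independent Poisson processes with rates $p_w$. By Wald's identity, expected finishing time equals expected consumption, both for policies and for $OPT$. We work with time from now on. Facts 1–3 and Propositions 1, 3, 4 and 5 hold for arbitrary rates $p_w\ge q$, whether or not they sum to one.

**Deficiency.** A demand vector $r$ consists of $r_i$ labelled exposures of each campaign $i$. An exposure $s$ inherits the target set $\Gamma(s)$ of its campaign, and is *inside* $S$ if $\Gamma(s)\subseteq S$. Let $D(S)$ count the exposures inside $S$. For a supply vector $N\ge0$ and $H\subseteq U$, put
$$F(S,N)=D(S)-N(S),\qquad f^H(r,N)=\max_{S\supseteq H}F(S,N).$$
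Since $F$ is supermodular in $S$, there is a smallest maximizer $J^H(r,N)$. We omit $H$ when it is empty, write $v$ for $\{v\}$, and omit $r$ when it is fixed. The types in $J(N)$ are called *scarce*.

For integer $N$, max-flow min-cut shows that $f(r,N)$ is the number of exposures missed by a best assignment. The function $f$ is convex, nonincreasing and $1$-Lipschitz in $N$ for the $\ell_1$ norm. Define $Z(r)=\max_{S\ne\emptyset}D(S)/p(S)$. Then $Z(W)=Z\ge M$, and
$$Z(r)\le t+f(r,tp)/q.\tag{1}$$

**Fact 1.** (a) The set $J^H(r,N)$ can only grow when $H$ or $r$ increases or $N$ decreases.

(b) Let $N$ be integral. Adding a user of type $w$ lowers $f^H$ by $\mathbf 1[w\in J^H]$. Deleting an exposure $s$ lowers it by $\mathbf 1[s\text{ is inside }J^H]$.

*Proof.* Let $F',J'$ refer to the data before the change and $F,J$ to the data after it. Then
$$F'(J')-F'(J\cap J')\le F(J')-F(J\cap J')\le F(J\cup J')-F(J)\le0.$$
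So $J\cap J'$ also maximizes $F'$, which gives (a). In (b), an integer maximum falls exactly when the value of every maximizer falls. ∎

Call a function of integer supply *regular* if adding one user lowers it by an amount in $[0,1]$. Let $\mathcal A_v$ be the set of exposures that target $v$.

**Fact 2.** Fix $r$ and $v$. There are nonincreasing functions $y_s(N)\in\{0,1\}$, $s\in\mathcal A_v$, not depending on $N_v$, with the following properties. Put $h=\sum_sy_s$ and $g=h-N_v$.

(a) The function $g$ is regular, and so is every sum of distinct $y_s$.

(b) If $y_s(N)=1$, then $s$ is inside $J^v(N)$.

(c) We have $f-f^v=(-g)^+$. The type $v$ is scarce if and only if $g>0$, and then $J=J^v$.

*Proof.* Delete $\mathcal A_v$ and put its exposures back in a fixed order. Let $y_s$ be the increase of $f^v$ when $s$ returns. Fact 1 gives monotonicity and (b). The sum $h$ is a difference of two regular functions, so one user lowers it by at most one. As every $y_s$ is nonincreasing, (a) follows. Finally, let $f_0=\max_{S\not\ni v}F(S,N)$. Then $f^v=f_0+g$ and $f=\max\{f_0,f^v\}$, which gives (c). ∎

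## 3 Theoretical Analysis

We first study the offline optimum, then bound all online policies from below, and finally design the two policies.

### 3.1 Lower Bound for Optimal Offline Consumption

Zhang et al. (2017, Theorem 1) proved that $E(OPT)\ge Z$ on every instance. Their *flow based policy* for a demand $r$ assigns it in advance to the supply $\lceil Z(r)p\rceil$ and waits for these users. Their Chernoff argument gives the following bound.

**Proposition 1.** The first time $Y$ with $N(Y)\ge\lceil xp\rceil$ satisfies
$$E(Y-x)^+=O\big(\sqrt{x\ln n/q}+\ln n/q\big).$$

*Proof.* The Poisson lower tail and a union bound give $\Pr(Y>x+y)\le n\exp(-qy^2/(2x+2y))$. Integrate the minimum of this bound and 1. ∎

The logarithm cannot be avoided when the benchmark is $Z$.

**Proposition 2.** Fix $\varepsilon>0$ and let $k=\lceil n^\varepsilon\rceil$. For large $n$, some instance has $Mp_{\min}=k$ and $E(OPT)\ge(1+\frac12\sqrt{\ln n/k})Z$.

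*Proof.* Take $p_w=1/n$ and give each type its own campaign of size $k$. Then $Z=nk$, and $OPT/n$ is the maximum of $n$ independent sums of $k$ standard exponentials. By Cramér's moderate deviation theorem, each sum exceeds $k+\sqrt{k\ln n}$ with probability $n^{-1/2+o(1)}$. So the maximum does with probability at least $1-\exp(-n^{1/3})$. ∎

A sharper lower bound comes from the expected deficiency.

**Proposition 3.** Let $\varphi$ be regular, $0<t'<t$ and $K>0$. Each of the events
$$\varphi(N(t))\ge E\varphi(N(t'))+K,\qquad \varphi(N(t'))\le E\varphi(N(t))-K$$
has probability at most $e^{-K(t-t')/t}$.

*Proof.* Fix $\tau>0$ and $\epsilon>-1$. Put $\phi(u,x)=E\varphi(x+N(\tau-u))$ and $a_w=\phi(u,x)-\phi(u,x+e_w)\in[0,1]$. Then $\partial_u\phi=\sum_wp_wa_w$. The process $\exp\big(\epsilon\phi(u,N((1+\epsilon)u))\big)$ has drift equal to its value times
$$\sum_wp_w\big[\epsilon a_w+(1+\epsilon)(e^{-\epsilon a_w}-1)\big].$$
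Each bracket is convex in $a_w$, is zero at $0$, and equals $(1+\epsilon)e^{-\epsilon}-1\le0$ at $1$. So the process is a supermartingale, and
$$Ee^{\epsilon\varphi(N((1+\epsilon)\tau))}\le e^{\epsilon E\varphi(N(\tau))}.$$
Apply Markov's inequality with $(\tau,\epsilon)=(t',(t-t')/t')$ and with $(t,-(t-t')/t)$. ∎

Take $\varphi=f(W,\cdot)$. If $Ef(W,N(t))\ge K$, then $\Pr(OPT\le t')\le e^{-K(t-t')/t}$. Integrating over $t'$ gives
$$Ef(W,N(t))\ge K\quad\Longrightarrow\quad E(OPT)\ge(1-1/K)\,t.\tag{2}$$

### 3.2 Limit of the Optimal Online Delivery Policy

The hard instance has one type shared by many campaigns. Its early users must be assigned before the publisher learns which campaigns need them.

**Theorem 1.** For all $n\ge3$ and $k\ge1$, there is an instance with $n$ types and $Mp_{\min}\ge k$ on which every randomized online policy satisfies
$$E(\pi)/E(OPT)\ge1+\Omega(\min\{k^{-1/2},n/k\}).$$

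*Proof.* Let $c_0$ be a large constant. Put $d=\min\{n-1,\lceil\sqrt k\rceil+1\}$, $b=\lceil c_0k/d\rceil$ and $\lambda=b^2$. Then $d\ge2$ and $b\ge c_0d/9$. We rescale time, which does not affect the ratio.

Campaigns $1,\dots,d$ have size $\lambda$. Campaign $i$ targets a private type $i$ of rate 1 and a shared type $0$ of rate $\rho=16d/b\le1$. The other $n-1-d$ types, if any, have rate 1 and serve one extra campaign of size $(n-1-d)\lfloor\lambda/4\rfloor$. Thus
$$Mp_{\min}\ge(n-1)\lfloor\lambda/4\rfloor\rho/n\ge db\ge k.$$

First ignore the extra campaign and its types. The offline finishing time $T^*$ is the first time at which $N_0=\sum_{i=1}^d(\lambda-N_i)^+$. Proposition 1, applied to the private types, gives $ET^*=O(\lambda)$.

Let $c_i$ count the shared users given to campaign $i$ by time $\lambda/2$, with unused ones counted for campaign 1. The policy cannot finish while $\sum_i\max\{c_i,\lambda-N_i\}-N_0$ is positive. Each user lowers this quantity by at most one. So if $T^*>\lambda/2$, the number of users needed after $T^*$ is at least
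$$\sum_i\big(c_i-(\lambda-N_i(T^*))^+\big)^+.\tag{3}$$

Put $x_i=|N_i(\lambda/2)-\lambda/2|$. By Markov's and Chebyshev's inequalities, with probability at least $1/2$,
$$\sum_ix_i\le2db\qquad\text{and}\qquad4db\le N_0(\lambda/2)\le16db.$$
Condition on such a history, fix $i$, and let $t_1=\lambda-60b$. The number of shared users and private users of the other campaigns by time $t_1$ has conditional mean at most
$$(d-1)(\lambda-60b)+26db\le(d-1)\lambda-4db,$$
and variance at most $d\lambda$. With probability at least $1/2$ it is below $(d-1)\lambda$, and then $T^*>t_1$.

Independently, type $i$ has at least $\lambda/2$ arrivals in $(\lambda/2,t_1]$ with probability $\Omega(1)$, by the central limit theorem. When both events occur, $(\lambda-N_i(T^*))^+\le x_i$. Since $\sum_i(c_i-x_i)^+\ge2db$, (3) shows that the policy needs $\Omega(db)$ more users than the optimum in expectation. By Wald's identity this takes expected time $\Omega(b)$, with a constant independent of $c_0$.

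Now restore the extra campaign. Its finishing time $T'$ has mean and variance at most $\lambda/4$. Also, $T^*$ is at least the arrival time of the $d\lambda$-th user of types $0,\dots,d$, which has mean at least $2\lambda/3$ and variance at most $\lambda$. Chebyshev's inequality gives
$$E(T'-T^*)^+\le E(T'-\lambda/3)^++E(\lambda/3-T^*)^+=O(1).$$
So the gap remains $\Omega(b)$ for large $c_0$. The ratio is $1+\Omega(1/b)=1+\Omega(d/k)$. ∎

### 3.3 Delivery Policy Design for CMPUT

#### Phase Based Delivery Policy

The first policy uses decisions that are optimal for many futures at once.

**Proposition 4.** Fix $r$, a type $v$, and a totally ordered family $\mathcal C$ of integer supply vectors. One can delete at most one exposure of $\mathcal A_v$ so that the new demand $r'$ satisfies
$$f(r',N)\le f(r,N+e_v)$$
for every integer $N\ge0$ such that $N\le\bar N$ and $\|\bar N-N\|_1\le N_v$ for some $\bar N\in\mathcal C$.

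*Proof.* For $\bar N\in\mathcal C$, consider the exposures of $\mathcal A_v$ inside $J^v(\bar N)$. These sets are nested by Fact 1. Delete an exposure $s$ from the smallest nonempty one, or nothing if all are empty.

If $v\notin J(N)$, then $f(r,N+e_v)=f(r,N)\ge f(r',N)$. Otherwise $h(N)>N_v$ by Fact 2, so $h(\bar N)>0$. The set belonging to $\bar N$ is then nonempty and contains $s$. Hence $s$ is inside $J^v(\bar N)\subseteq J^v(N)=J(N)$, and both sides equal $f(r,N)-1$. ∎

We call this the *safe choice* for $\mathcal C$. A *slot* of type $v$ holds the exposure, if any, planned for a future user of that type. Put $\gamma=q/(24n)$, and let $p+\gamma$ denote the vector $(p_w+\gamma)_w$.

> **Algorithm 1: Phase Based Delivery Policy**
>
> Set $r=W$. While $Z(r)\ge64/\gamma$, run a phase of length $t=Z(r)/16$:
>
> 1. Plan $\bar a_w=\lfloor(p_w+\gamma)t\rfloor$ slots of each type $w$, one at a time. Fill each from the unplanned part of $r$ by the safe choice for $\{\lfloor(p+\gamma)T\rfloor-c:T\ge8t\}$. Here $c$ counts this phase's slots by type, up to and including the current one.
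> 2. For time $t$, serve the users of each type from its slots in order. Let $X_w$ be the number of arrivals of type $w$.
> 3. If $X_w\le\bar a_w$, put $X'_w=X_w$. Otherwise draw $X'_w$ afresh from $\mathrm{Poisson}(p_wt)$ conditioned on $[p_wt,\bar a_w]$.
> 4. Put $G_w=(p_wt-X'_w)^+/\sqrt{p_wt}$, $Y_w=1+G_w^3$, $\bar Y=\frac1n\sum_wY_w$, and
> $$a_w=\max\{X'_w,\lfloor p_wt-\gamma tY_w/\bar Y\rfloor\}.$$
> 5. Delete from $r$ the exposures in the first $a_w$ slots of each type $w$.
>
> Finish all exposures not actually delivered with the flow based policy.

The vector $a$ is a smoothed record of the arrivals, for which every safe choice is optimal. An exposure may be deleted from $r$ before delivery, and then waits until the end. It may also be delivered but kept in $r$, which does no harm. Steps 3 and 4 control these two discrepancies without a union bound over types.

**Theorem 2.** On every instance, Algorithm 1 satisfies $E(\pi)\le E(OPT)+O(n/p_{\min})$.

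#### Score Based Delivery Policy

The second policy lowers the expected deficiency greedily, averaged over a short range of deadlines. Given $T$, $\Delta$ and $L$, write
$$\langle a\rangle=\int_{T-L\Delta}^{T}a(t)\,e^{-(T-t)/\Delta}\,\frac{dt}{\Delta}.$$
Put $J_t=J(r,N(t))$ and $P(t)=E\,p(J_t)$. The *score* of an exposure $s$ is $\psi_s=\langle\Pr(s\text{ is inside }J_t)\rangle$. Let $\psi_v^*$ be the largest score in $\mathcal A_v$, or zero if $\mathcal A_v$ is empty.

The next proposition is the main technical step. It says that choosing without seeing the future is almost as effective as choosing with hindsight.

**Proposition 5.** There is a constant $C$ such that the following holds for all sufficiently large $L$. Put $\sigma=\sqrt{Tq}$ and $\theta=T/\sigma$. Suppose that
$$\sigma\ge L^{47},\qquad Tp(U)\le e^{L/10},\qquad\theta/L^2\le\Delta\le\theta/(2L).$$
Then, for every demand $r$,
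$$\sum_vp_v\psi_v^*\ge(1-C/\sigma)\langle P\rangle-e^{-L/2}/T.$$

Let $\kappa=Zq$ and $\theta_0=Z/\sqrt\kappa$. If $\kappa$ is below a suitable constant, the policy just runs Algorithm 1. Otherwise it proceeds as follows.

> **Algorithm 2: Score Based Delivery Policy**
>
> *Offline part.*
>
> 1. By sampling, choose $T_0\in[Z,3Z]$ so that $T_0/E(OPT)\in[1+2/\sqrt\kappa,\,1+3/\sqrt\kappa]$ with probability at least $1-1/\kappa$.
> 2. Put $B=\lceil n\kappa\rceil^2$ and call $w$ *frequent* if $p_wT_0>2B$. Set $\bar N_w=\lceil p_wT_0\rceil$ for frequent $w$, and $\bar N_w=\lfloor p_wT_0+B/(4n)\rfloor$ otherwise.
> 3. Plan $\bar N_w-B$ slots of each frequent type by the safe choice for $\{\bar N-c\}$, with $c$ as in Algorithm 1. Let $r=W'$ be the unplanned demand.
> 4. Put $L=\lceil40\ln(n\kappa)\rceil$, $T_1=T_0+2\theta_0$ and $\Delta=\sqrt{T_1/q}/L^2$.
>
> *Online part.*
>
> 5. Split each frequent type at random into a main stream of rate $p'_w=B/T_0$ and a side stream that serves its slots. Other types have only a main stream, with $p'_w=p_w$. Steps 6 and 7 use the main streams.
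> 6. Let $T$ decrease from $T_1$ to $T_1/L$ at speed $1-C/\sqrt{Tq}$. Give each user a targeted exposure of largest estimated score, and update $r$. Estimate all scores within $e^{-L}$, with failure probability at most $e^{-L}$.
> 7. Finish $r$ with the flow based policy.
>
> If some contract is unmet at time $10Z$, run the flow based policy on everything that remains, using all users.

**Theorem 3.** If $Z_{flow}\,p_{\min}\ge(\ln n)^{100}$, the score based policy satisfies
$$E(\pi)\le E(OPT)+O\big(\sqrt{Z_{flow}/p_{\min}}\big).$$

Theorem 2, Proposition 5 and Theorem 3 are proved in the supplemental material. They give our main result.

**Theorem 4.** Let $n\ge3$ and $k\ge(\ln n)^{100}$. The best competitive ratio on instances with $n$ types and $Mp_{\min}\ge k$ is $1+\Theta(\min\{k^{-1/2},n/k\})$.

*Proof.* We have $E(OPT)\ge Z$ and $Zq\ge Mq\ge k$. Use Theorem 2 when $k\ge n^2$ and Theorem 3 otherwise. Theorem 1 gives the lower bound. ∎

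**Remark 1.** With exact arithmetic and sampling, both policies have expected total running time polynomial in the input length and $Z$. Any policy must process at least $Z$ users in expectation. The sets $J^H$ are minimum cuts, a safe choice takes a binary search, and the scores need $\mathrm{poly}(n,m,\kappa)$ samples.

## 4 Conclusions and Future Works

We have determined the order of the optimal online loss in CMPUT when $Mp_{\min}\ge(\ln n)^{100}$. It decays as the inverse square root of $Mp_{\min}$ up to $n^2$, and as the inverse of $Mp_{\min}$ afterwards.

The results are theoretical. We have run no experiments and have not optimized the constants or the exponent 100. It remains to find the weakest volume assumption under which Theorem 3 holds, and to learn how accurately the distribution must be known.

## References

Alon, N.; Gravin, N.; Pollner, T.; Rubinstein, A.; Wang, H.; Weinberg, S. M.; and Zhang, Q. 2024. A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. arXiv:2411.11741.

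Balseiro, S. R., and Xia, S. 2022. Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447.

Besbes, O.; Kanoria, Y.; and Kumar, A. 2025. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Operations Research*.

Bumpensanti, P., and Wang, H. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*.

Devanur, N. R.; Jain, K.; Sivan, B.; and Wilkens, C. A. 2019. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*.

Dütting, P.; Feldman, M.; and Molina, M. 2026. Optimal online stochastic matching. arXiv:2610.19866.

Faw, M.; Singla, S.; and Wang, Y. 2026. Online allocation using few samples. arXiv:2609.17343.

Feldman, M.; Svensson, O.; and Zenklusen, R. 2016. Online contention resolution schemes. In *SODA*.

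Hajiaghayi, M.; Khani, M.; Panigrahi, D.; and Springer, M. 2022. Online algorithms for the Santa Claus problem. arXiv:2210.07333.

Li, M., and Zhang, J. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Lovász, L. 1973. Connectivity in digraphs. *Journal of Combinatorial Theory, Series B*.

Vera, A., and Banerjee, S. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*. arXiv:1901.05028.

Zhang, J.; Wang, Z.; Li, Q.; Zhang, J.; Lan, Y.; Li, Q.; and Sun, X. 2017. Efficient delivery policy to minimize user traffic consumption in guaranteed advertising. In *AAAI*. arXiv:1611.07599.

---

# Supplemental Material

## A Omitted Proofs

### A.1 Proof of Theorem 2

If no phase is run, Proposition 1 gives $E(\pi)=O(1/\gamma)$. Assume otherwise. Let $r_j$ be the demand at the start of phase $j$, let $Z_j=Z(r_j)$, and index the other quantities of that phase by $j$.

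**The recorded decisions lose nothing.** Call an integer vector $R$ *$T$-even* if
$$R\le(p+\gamma)T\qquad\text{and}\qquad\|(p+\gamma)T-R\|_1\le3n\gamma T=qT/8.$$
Such a vector lies between $\frac78Tp$ and $\frac98Tp$. The sum of a $T$-even and a $T'$-even vector is $(T+T')$-even. The vector $\lceil xp\rceil$ is $x$-even for $x\ge1/\gamma$. The vector $a_j$ is $t_j$-even, since $\sum_wY_w/\bar Y=n$ and $\gamma t_j\ge4$.

Let $R$ be $T$-even with $T\ge8t_j$. Throughout the planning of phase $j$, every coordinate of $R-c$ is at least $qT/8$. So Proposition 4 applies to each slot, with $N=R-c$. Returning an unused slot together with its exposure cannot raise the deficiency. Hence
$$f(r_{j+1},R-a_j)\le f(r_j,R).\tag{4}$$

**The phases shrink geometrically.** Apply (4) to $R=a_j+\lceil xp\rceil$ with $x=Z_j-\frac78t_j$. Since $R\ge Z_jp$, the right side is zero. Thus
$$Z_{j+1}\le x+1/q\le\tfrac{31}{32}Z_j.$$
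The deleted exposures can be served by $a_j$, so also $Z_{j+1}\ge Z_j-\frac98t_j\ge Z_j/2$.

Put $u_{wj}=\gamma^2t_j/p_w$ and $\chi(u)=\min\{u^{1/4},u^{-1/2}\}$. Geometric decrease gives, on every sample path,
$$\sum_j\chi(u_{wj})=O(1)\quad\text{for each }w.\tag{5}$$

Let $\ell$ be the last phase, and now put $x=Z_{\ell+1}/2\ge16/\gamma$. The vector $a_j+\dots+a_\ell+\lceil xp\rceil$ is $T$-even for
$$T=t_j+\dots+t_\ell+x\ge\tfrac89(Z_j-Z_{\ell+1})+\tfrac12Z_{\ell+1}\ge8t_j.$$
Write $A=\sum_ja_j$ and apply (4) to all phases. Since $x+1/q<Z_{\ell+1}$,
$$f(W,A)\ge f(W,A+\lceil xp\rceil)\ge f(r_{\ell+1},\lceil xp\rceil)>0.$$
So $S=J(W,A)$ is nonempty, and more than $A(S)$ exposures of $W$ are inside it.

**The phases end soon after $OPT$.** Let $\mathcal R$ be generated by all the $X'_{wj}$. It determines the phases, $A$ and $S$. Later phases depend on $X_{wj}$ only through $X'_{wj}$. So the conditional law of $X_{wj}$ given $\mathcal R$ depends only on $t_j$ and $X'_{wj}$.

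Drop the indices. If $X'<pt$, then $X=X'$. Given $X\ge pt$, the variable $X'$ has the same law whether or not $X>\bar a$, and in the former case it is independent of $X$. Put $\xi=X-pt$. Since $pt\ge1$, we have $\Pr(\xi\ge0)=\Omega(1)$. The second and fourth moments of $\xi$ give
$$E[X-X'\mid\mathcal R]\le\frac{E[\xi\mathbf 1_{\xi>\gamma t}]}{\Pr(\xi\ge0)}=O\Big(\min\Big\{\sqrt{pt},\frac{(pt)^2}{(\gamma t)^3}\Big\}\Big)=O\Big(\frac p\gamma\chi(u)\Big).$$
Put $\beta=\sum_j(X_j-X'_j)(S)/p(S)\ge0$. As $\mathcal R$ determines $S$, (5) gives $E\beta=O(1/\gamma)$.

Let $\tau_j$ be the start of phase $j$ and $\tau$ the end of phase $\ell$. Since $X'\le a$ in every phase, at most $A(S)+(\beta-\frac78t_j)p(S)$ users with types in $S$ arrive by time $\tau_j$. So $OPT>\tau_j$ whenever $t_j\ge2\beta$. Take the last such $j$, or $j=1$ if there is none. Then $t_j=O(\beta+1/\gamma)$ and $\tau-\tau_j\le32t_j$. Therefore
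$$E\tau\le E(OPT)+O(1/\gamma).\tag{6}$$

**Little remains at the end.** In one phase, at most $a_w-X'_w$ slots of type $w$ are deleted without being served. We have
$$a_w-X'_w\le\frac{p_w}\gamma\big(G_w\sqrt u-uY_w/\bar Y\big)^+\le\frac{p_w}\gamma\,\bar Y^2\chi(u),\qquad u=u_{wj}.$$
For the second inequality, the positive part vanishes unless $\sqrt u\le\bar YG_w/Y_w$. In that case $G_w^3\le Y_w$ gives both $G_w\sqrt u\le\bar Y^{1/2}u^{1/4}$ and $G_w\sqrt u\le\bar Y^2u^{-1/2}$.

Given the past, the $G_w$ are independent and $\Pr(G_w>y)\le e^{-y^2/2}$. So $\bar Y$ has conditional mean $O(1)$ and conditional variance $O(1/n)$. Thus $\bar Y_j^2\le O(1)+V_j$, where $V_j\ge0$ has conditional mean $O(1/n)$. Each $u_{wj}$ is known at the start of its phase, so (5) yields
$$E\max_w\sum_j\bar Y_j^2\chi(u_{wj})\le O(1)+\sum_wE\sum_jV_j\chi(u_{wj})=O(1).$$
The demand $\tilde r$ actually undelivered at time $\tau$ satisfies
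$$Z(\tilde r)\le Z_{\ell+1}+\max_w\sum_j(a_{wj}-X'_{wj})/p_w,$$
so $EZ(\tilde r)=O(1/\gamma)$. By Proposition 1, finishing takes expected time $O(1/\gamma)=O(n/q)$. With (6), this proves the theorem. ∎

### A.2 Proof of Proposition 5

We need two more properties of Poisson variables.

**Fact 3.** (a) If $X\sim\mathrm{Poisson}(\lambda)$ and $c$ is an integer, then
$$E(c-X)^+\le\big((c-\lambda)^++\sqrt\lambda\big)\Pr(X<c).$$

(b) If $y$ is nonincreasing with values in $\{0,1\}$ and $\nu(t)=Ey(N(t))$, then $\nu(1-\nu)\le4\sqrt{t/q}\,|\nu'|$.

*Proof.* We use the identity $E[X\phi(X)]=\lambda E\phi(X+1)$.

For $Y=(c-X)^+$ it gives $EY^2-(c-\lambda)EY=\lambda\Pr(Y>0)$. So $e=E[Y\mid Y>0]$ satisfies $e^2-(c-\lambda)e\le\lambda$, which proves (a).

For $c\ge1$ the identity also gives
$$\lambda\Pr(X=c-1)=\Pr(X<c)\Pr(X\ge c)\big(E[X\mid X\ge c]-E[X\mid X<c]\big).$$
Every atom of $X$ has mass at most $\lambda^{-1/2}$. On the side of $c-\frac12$ that has probability at least $1/2$, the conditional atoms are at most $2\lambda^{-1/2}$. The conditional mean distance from $c-\frac12$ is therefore at least $\sqrt\lambda/4$. Hence $\operatorname{Var}(\mathbf 1_{X<c})\le4\sqrt\lambda\Pr(X=c-1)$.

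The function $y$ is a threshold function in each coordinate. So the Efron–Stein inequality gives
$$\nu(1-\nu)\le4\sum_w\sqrt{p_wt}\,E[y(N)-y(N+e_w)].$$
Now use $\sqrt{p_wt}\le p_w\sqrt{t/q}$ and $-\nu'=\sum_wp_wE[y(N)-y(N+e_w)]$. ∎

**Setup.** Fix $r$ and put
$$\delta=\theta L^{-7},\quad\alpha=L^{-3},\quad\eta=L^{-26},\quad K=L^3\sigma,\quad K'=L^8\sigma.$$
All times below lie in $[T-\theta,T]$. Note that $\theta p_w\ge\sqrt{Tp_w}\ge\sigma=\theta q$. Proposition 3 has failure probability at most $e^{-L}$ for time gap $\Delta$ and deviation $K$, and also for gap $\delta$ and deviation $K'$. Call a quantity *negligible* if it is $O(e^{-0.9L})$. In particular, $Tp(U)e^{-L}$ is negligible.

For each $v$ we choose a random $s_v\in\mathcal A_v$, or nothing, independently of $N(\cdot)$. Say that $v$ *misses at $t$* if $v\in J_t$ and its choice is not an exposure inside $J_t$. Then $\psi_v^*\ge\langle\Pr(v\in J_t)\rangle-\langle\Pr(v\text{ misses})\rangle$. So it suffices to prove
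$$\sum_vTp_v\langle\Pr(v\text{ misses})\rangle\le O(\theta\langle P\rangle)+\text{negligible}.\tag{7}$$

**Step 1: forcing types to be scarce.** Write $J_t^H=J^H(N(t))$ and $\Lambda_H(t)=E(f-f^H)(N(t))\ge0$. By Fact 1, $\Lambda_H'(t)=E\,p(J_t^H\setminus J_t)$. Both sets shrink with time, so for $x>0$,
$$x\,E\,p(J_t^H\setminus J_{t-x})\le\Lambda_H(t)-\Lambda_H(t-x).\tag{8}$$

Put $\bar N=(T+L\theta)p$, and define
$$H_\beta(t)=\{w:\Pr(w\notin J_t)\le\beta\},\qquad\operatorname{cl}H=J^H(\bar N).$$
The set $H_\beta(t)$ grows with $\beta$ and shrinks with $t$. The set $\operatorname{cl}H$ grows with $H$.

Let $H\subseteq H_\beta(t)$ with $\beta\le1/4$, and write $H'=\operatorname{cl}H$. Let $Q$ count the exposures inside $J_t\cup H'$ that are inside neither $J_t$ nor $H'$. We claim that
$$EQ+\Lambda_{H'}(t)\le4\beta L\theta P(t)+e^{-L}.\tag{9}$$

Write $J=J_t$ and $N=N(t)$. At supply $N$,
$$Q=F(J\cup H')+F(J\cap H')-F(J)-F(H'),\qquad f-f^{H'}\le F(J)-F(J\cup H').$$
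Put $\varrho(X)=f(\bar N)-f^X(\bar N)$. Adding the two relations gives
$$Q+(f-f^{H'})(N)\le F(J\cap H',N)-F(H',N)\le\varrho(H)-\varrho(H\cap J)+\|(N-\bar N)^+\|_1.$$
By Chernoff bounds, the last term has mean at most $Tp(U)e^{-\Omega(L^2)}\le e^{-L}$.

The function $\varrho$ is nondecreasing with $\varrho(\emptyset)=0$. It is submodular, by supermodularity of $F$ applied to $J^X(\bar N)$ and $J^Y(\bar N)$. Its increments along an ordering of $H$ are therefore weights $\omega\ge0$ with $\omega(H)=\varrho(H)$ and $\omega(X)\le\varrho(X)$ for $X\subseteq H$. Hence
$$E[\varrho(H)-\varrho(H\cap J)]\le E\,\omega(H\setminus J)\le\beta\varrho(H).$$
The event $\mathcal E=\{0\le\bar N-N\le2L\theta p\}$ has probability at least $3/4$. On it, $\varrho(J)\le f(N)-F(J,\bar N)\le2L\theta p(J)$. So
$$\tfrac12\varrho(H)\le E[\mathbf 1_{\mathcal E}\,\omega(H\cap J)]\le2L\theta P(t).$$
This proves (9).

**Step 2: classifying the types.** Let $t_v$ be the largest $t\in[T-L\Delta,T]$ with $\Pr(v\in J_t)\ge2e^{-L}$. Types with no such time contribute negligibly to (7), and so do times $t>t_v$. We ignore them. Call a remaining type $v$ a *hub* if $v\in\operatorname{cl}H_\alpha(t_v-5\Delta)$, and *ordinary* otherwise.

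**Step 3: hubs can follow a fixed assignment.** Put $b=\lceil Tp\rceil$ and fix a best assignment for supply $b$. A hub $v$ picks one of the $b_v$ users of its type uniformly and copies her exposure, if she has one.

Fix $t\in[T-L\Delta,T]$. Put $t'=t-5\Delta$, $N'=N(t')$ and $H=\operatorname{cl}H_\alpha(t')$. Every hub with $t_v\ge t$ lies in $H$. Since $\alpha L\theta\le\Delta$, (9) and then (8) give
$$\Lambda_H(t')\le4\Delta P(t')+e^{-L},\qquad E\,p(J^H_{t'})\le5P(t-6\Delta)+e^{-L}/\Delta.\tag{10}$$

By Fact 1, additional users have diminishing effects on $f^H$. Thus
$$f^H(N')-f^H(N'\vee b)\le\sum_w\big[f^H(N')-f^H\big(N'+(b_w-N'_w)^+e_w\big)\big].$$
Fix all coordinates except $w$. Then $w\in J^H(N')$ exactly when $N'_w<c$, for some $c\le\infty$, and the $w$-th term equals $(\min\{c,b_w\}-N'_w)^+$. Since $b_w-p_wt'+\sqrt{p_wt'}\le3\theta p_w$, Fact 3(a) gives
$$E[f^H(N')-f^H(N'\vee b)]\le3\theta\,E\,p(J^H_{t'}).\tag{11}$$

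The random set $S=J^H(N'\vee b)$ satisfies $H\subseteq S\subseteq J^H_{t'}$ and $F(S,b)\ge f^H(N'\vee b)$. Also $f(b)\le Ef(N')$, by Jensen's inequality and monotonicity. Averaging with (10) and (11), we find a deterministic $S\supseteq H$ with
$$f(b)-F(S,b)+\theta p(S)\le O(\theta P(t-6\Delta))+\text{negligible}.\tag{12}$$

Put $Y=J_t\cap S$. The fixed assignment serves at least $D(Y)-f(b)$ exposures inside $Y$. So at most $f(b)-F(Y,b)$ of its users have a type in $Y$ and no exposure inside $Y$. A hub in $H$ can miss at $t$ only by copying such a user.

Supermodularity and optimality of $J_t$ give $F(Y,N(t))\ge F(S,N(t))$. Hence
$$f(b)-F(Y,b)\le f(b)-F(S,b)+\sum_{w\in S}(N_w(t)-b_w)^+.$$
The last sum has mean at most $\theta p(S)$. As $Tp_v\le b_v$, the contribution of hubs at time $t$ is bounded by (12). Finally,
$$\langle P(\cdot-6\Delta)\rangle\le e^6\langle P\rangle+e^{6-L}p(U).$$
So the hubs satisfy (7).

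**Step 4: ordinary types have many reliable exposures.** Fix an ordinary $v$ and take $y_s,h,g$ from Fact 2. Write $g_t=g(N(t))$, $\mu(t)=Eg_t$ and $\nu_s(t)=Ey_s(N(t))$. We have $\Pr(g_{t_v}>0)\ge2e^{-L}$ and $\Pr(g_{t_v-5\Delta}\le0)>\alpha$. By Proposition 3,
$$\mu(t_v-\Delta)>-K,\qquad\mu(t_v-\delta)>-K',\qquad\mu(t_v-4\Delta)<K.\tag{13}$$

Since $\mu$ is nonincreasing, some $t^*\in[t_v-2\Delta,t_v-\Delta]$ has $|\mu'(t^*)|\le2K/\Delta$. As $\sum_s|\nu_s'|\le|\mu'|$, Fact 3(b) gives
$$\sum_s\nu_s(t^*)(1-\nu_s(t^*))\le8L^5\sigma.$$
Let $I=\{s:\nu_s(t^*)\ge1/2\}$, and let $z_t$ count the $s\in I$ with $y_s(N(t))=0$. Then
$$Ez_{t^*}\le16L^5\sigma,\qquad|I|\ge\mu(t^*)+p_vt^*-16L^5\sigma\ge\tfrac34Tp_v.$$
Because every $y_s$ is nonincreasing,
$$0\le z_t-z_{t'}\le g_{t'}-g_t\qquad(t'\le t).\tag{14}$$

Apply Proposition 3 to $g$ and to $\sum_{s\in I}y_s$. With probability at least $1-2e^{-L}$, we have both $g_{t_v-3\Delta}\le2K$ and $z_{t_v-3\Delta}\le16L^5\sigma+K$. Call this event $\mathcal E_v$. By (14), on $\mathcal E_v$ and for every $t$,
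$$v\in J_t\quad\Longrightarrow\quad z_t\le K_2:=19L^5\sigma.$$
By Fact 2, on $\mathcal E_v$ we conclude that
$$v\in J_t\quad\Longrightarrow\quad\text{all but at most }K_2\text{ exposures of }I\text{ are inside }J_t.\tag{15}$$

We now prune $I$ twice. By (13) and (14), $Ez_{t_v-\delta}\le3K'$. So
$$I_1=\{s\in I:\nu_s(t_v-\delta)\ge1-\eta\}$$
omits at most $3K'/\eta=3L^{34}\sigma$ exposures of $I$.

Let $u_v$ be the point of the grid $T-\delta\mathbb Z$ in $(t_v-3\delta,t_v-2\delta]$. Since $\Lambda_v(t)=E(-g_t)^+$, (8) and (13) give
$$E\,p(J^v_{t_v-\delta}\setminus J_{u_v})\le\frac{\mu(t_v-2\delta)-\mu(t_v-\delta)}{\delta}\le\frac{2K'}\delta=2L^{15}q.$$
Let $\Gamma(I_1)$ be the set of types targeted by $I_1$. Each of them lies in $J^v_{t_v-\delta}$ with probability at least $1-\eta$. If it is outside $H_\beta(u_v)$ and $\beta\ge2\eta$, it contributes at least $q\beta/2$ to the left side. Therefore
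$$|\Gamma(I_1)\setminus H_\beta(u_v)|\le4L^{15}/\beta\qquad(\beta\ge2\eta).\tag{16}$$

For each $w\in\Gamma(I_1)\setminus H_{2\eta}(u_v)$ that is targeted by at most $K_2$ exposures of $I$, remove those exposures from $I_1$. By (16), this removes at most $38L^{46}\sigma$ exposures. Call the remaining set $I_v$. Since $Tp_v\ge\sigma^2\ge L^{47}\sigma$, we have $|I_v|\ge Tp_v/2$. Choose $s_v$ uniformly from $I_v$.

A type in $\Gamma(I_v)\setminus H_{2\eta}(u_v)$ is targeted by more than $K_2$ exposures of $I$. So (15) shows that, on $\mathcal E_v$,
$$v\in J_t\quad\Longrightarrow\quad\text{every exposure of }I_v\text{ is inside }J_t\cup H_{2\eta}(u_v).\tag{17}$$

**Step 5: counting the misses of ordinary types.** Failures of the events $\mathcal E_v$ contribute negligibly. When $\mathcal E_v$ holds and $v\in J_t$, let $m_v(t)$ count the exposures of $I_v$ not inside $J_t$. Otherwise put $m_v(t)=0$. It remains to bound $2\sum_v\langle Em_v\rangle$.

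*Times $t\le u_v$.* Fix a grid point $u\ge t$, and consider the ordinary types with $u_v=u$. Put $H=H_{2\eta}(u)\subseteq H_{2\eta}(t)$. None of these types lies in $\operatorname{cl}H_\alpha(u)$, since it would then be a hub. In particular, none lies in $\operatorname{cl}H$ or in $H_\alpha(u)$.

By (17), an exposure counted by $m_v(t)$ is inside $J_t\cup\operatorname{cl}H$. It is inside neither set, so it is counted by $Q$ in (9). By (16) with $\beta=\alpha$, it belongs to $I_v$ for at most $4L^{18}$ of these types. There are at most $L^7$ grid points. Hence
$$\sum_{v:\,u_v\ge t}Em_v(t)\le4L^{25}\big(8\eta L\theta P(t)+e^{-L}\big)=32\,\theta P(t)+\text{negligible}.$$

*Times $u_v<t\le t_v$.* Put $a(t)=\Pr(v\in J_t)$, which is nonincreasing. By (15), $Em_v(t)\le K_2a(t)$. The interval $(u_v,t_v]$ has length at most $3\delta$. On $[u_v-\Delta,u_v]$, the function $a$ is at least as large, and the weight $e^{-(T-t)/\Delta}$ is smaller by a factor of at most $e^2$. The total weight below $T-L\Delta$ is $e^{-L}$. So these times contribute at most
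$$K_2\,\frac{3e^2\delta}{\Delta}\big(\langle a\rangle+e^{-L}\big)=O(\sigma)\big(\langle a\rangle+e^{-L}\big)$$
to $\langle Em_v\rangle$. Since $\sigma\le\theta p_v$, the sum over $v$ is $O(\theta\langle P\rangle)$ plus a negligible term. This completes the proof of (7). ∎

### A.3 Proof of Theorem 3

We must show that $E(\pi)\le E(OPT)+O(\theta_0)$, where $\theta_0=\sqrt\kappa/q$. If $\kappa$ is bounded, so is $n$, and Theorem 2 suffices. Assume that $\kappa$ is large.

**The estimate.** The tail bound in Proposition 1 gives $E(OPT)\le2Z$ and $E(OPT^2)=O(Z^2)$. By Chebyshev's inequality, $O(\kappa^2)$ samples suffice for step 1. Condition on its success. Then (2) gives
$$Ef(W,N(T_0))\le\sqrt\kappa.$$

**Frequent types.** Obtain $\tilde N$ from $N(T_0)$ by setting each frequent coordinate to $\lceil p_wT_0\rceil$. By Jensen's inequality, $Ef(W,\tilde N)\le\sqrt\kappa$.

Let $\mathcal B$ be the box of nonnegative integer vectors with these frequent coordinates and with every other coordinate within $B/(4n)$ of $p_wT_0$. Each $R\in\mathcal B$ satisfies $R\le\bar N$ and $\|\bar N-R\|_1\le B/2$. During planning, each frequent coordinate of $R-c$ stays at least $B$. So Proposition 4 gives
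$$f(W',R-c)\le f(W,R)\qquad(R\in\mathcal B),$$
where $c$ now counts all planned slots.

Let $N'$ count the main streams. By Chernoff bounds, the following two quantities have mean at most $\mathrm{poly}(n\kappa)e^{-\Omega(\kappa)}\le1/2$:

- the $\ell_1$ distance from $\tilde N$ to $\mathcal B$;
- the sum of $(B-N'_w(T_0+\theta_0))^+$ over frequent $w$.

Since $f$ is nonincreasing and $1$-Lipschitz,
$$Ef(W',N'(T_0+\theta_0))\le\sqrt\kappa+2.\tag{18}$$

The side stream of $w$ has exactly $\lceil(p_w-p'_w)T_0\rceil$ slots, and its rate is at least $B/T_0\ge q\ln n$. By Proposition 1, the time $Y_{\rm side}$ at which all slots are served satisfies $E(Y_{\rm side}-T_0)^+=O(\theta_0)$.

**The greedy stage.** For large $\kappa\ge(\ln n)^{100}$ we have $\kappa\ge L^{95}$. Also $p'_w\ge q$. For every $T\in[T_1/L,T_1]$,
$$Tq\ge L^{94},\qquad Tp'(U)\le4nB\le e^{L/10},\qquad\theta/L^2\le\Delta\le\theta/L^{3/2}.$$
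So Proposition 5 applies to the rates $p'$ throughout step 6.

Define the potential $\Phi(r,T)=\langle Ef(r,N'(t))\rangle$, where the expectation is over a fresh copy of the main streams. Since $L\Delta\le\theta_0$, (18) bounds its initial value by $\sqrt\kappa+2$.

By Fact 1, $\partial_T\Phi=-\langle P\rangle$, and delivering $s$ lowers $\Phi$ by exactly $\psi_s$. Estimation costs at most $3e^{-L}$ per user in expectation. So the drift of $\Phi$ is at most
$$\Big(1-\frac C{\sqrt{Tq}}\Big)\langle P\rangle-\sum_vp'_v\big(\psi_v^*-3e^{-L}\big)\le\frac{2e^{-L/2}}T.$$
The speed of $T$ is at least $1/2$. Hence the total expected increase of $\Phi$ is at most $4e^{-L/2}\ln L\le1$. The duration of the stage is
$$\int_{T_1/L}^{T_1}\frac{dT}{1-C/\sqrt{Tq}}\le T_1-\frac{T_1}L+4C\sqrt{T_1/q}=T_0-\frac{T_1}L+O(\theta_0).$$

**Finishing.** At the end of step 6, Jensen's inequality gives $\Phi\ge(1-e^{-L})f(r,p'T_1/L)$. Put
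$$x=T_1/L+f(r,p'T_1/L)/q.$$
Then $Ex\le T_1/L+O(\theta_0)=O(Z/L)$. By (1), the supply $\lceil xp'\rceil$ meets $r$. Since $L\ge\ln n$, Proposition 1 shows that step 7 exceeds time $x$ by $O(\theta_0)$ in expectation.

Let $Y$ be the time at which both streams finish, ignoring the fallback at $10Z$. We have shown that $E(Y-T_0)^+=O(\theta_0)$, and $T_0=E(OPT)+O(\theta_0)$.

Finally, the fallback ensures expected total time $O(Z)$ in all cases. The estimate fails with probability at most $1/\kappa$. Given its success, $\Pr(Y>10Z)=O(\theta_0/Z)$ by Markov's inequality. These two events add $O(\theta_0)$ to the expectation, which proves the theorem. ∎
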